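# Stability Margins of Multivariable Interval Systems with Bounded Tolerance Rank: A Factor 2.3 in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** The stability margin of a nominally stable interval system is the factor by which its intervals can be scaled before stability or degree is lost. We consider MIMO systems whose table of interval half-widths is given as a sum of $r$ nonnegative rank-one matrices. For every fixed $r$, we compute the margin within a factor $2.3$ in deterministic polynomial time. The factor is independent of the size, degree and damping of the system, and also of $r$. The exponent of the running time depends on $r$ and is very large. The main tool is an approximation, within the same factor, of the nonconvex joint range of a fixed number of bilinear forms on cubes.

**Keywords:** Robust Stability, Interval Polynomial Matrices, Stability Margin, Grothendieck's Inequality, Computational Complexity.

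## 1 Introduction

A robust stability test should be both accurate and affordable. For interval polynomials, Kharitonov's theorem [1] meets both demands. The Edge Theorem [2] and the Box Theorem [3] give exact one-parameter tests for polytopes of polynomials and for SISO interval plants.

Exact multivariable tests were found by Kokame and Mori [4] and by Kamal and Dahleh [5]. Wang, Wang, Yu and Liu [6] reduced the problem for an $n\times n$ system to exponentially many $n$-parameter problems. They also observed that the problem is NP-hard and that tests based on linear matrix inequalities (LMIs) are conservative. Their reduction does not use the widths of the intervals. We ask whether a simple pattern in these widths makes a tractable test with bounded conservatism possible, however large the system is.

Exact computation is NP-hard even for equal widths [7, 8], and so is approximation with ratio arbitrarily close to one [9]. Fu [10] showed that the general real structured singular value cannot be approximated within any constant factor unless P = NP. The closest positive results concern other quantities. The real stability radius has an exact formula for one unstructured perturbation in the spectral norm [11, 12], but passing from that norm to intervals loses a factor that grows with the size. Ben-Tal and Nemirovski [13] obtain the factor $\pi/2$ for quadratic stability, which is stronger than robust stability. For a constant real matrix with rank-one widths, the distance to singularity is the reciprocal of a matrix norm [7, 15], which Alon and Naor [14] approximate within a constant factor.

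We consider the closed-loop characteristic matrix of [5, 6],
$$M(s)=B(s)A(s)+D(s)C(s).\tag{1}$$
Here $A,C$ are fixed $n\times n$ polynomial matrices, and the coefficients of $B=\sum_{l=0}^dB_ls^l$ and $D=\sum_{l=0}^dD_ls^l$ vary in independent real intervals. Put $X=(B_0\ D_0\ \cdots\ B_d\ D_d)$, and let $K(s)$ be the block column with blocks $A,C,sA,sC,\dots,s^dA,s^dC$. Then $M=XK$. Let $X_0$ and $R\ge0$ be the tables of midpoints and half-widths, and set
$$\mathcal M_\rho=\{(X_0+\Delta)K(s):\ \Delta\text{ real},\ |\Delta|\le\rho R\text{ entrywise}\}.$$
Let $\nu$ be the largest degree of an entry occurring in $\mathcal M_1$. A member is called *stable* if its coefficient of $s^\nu$ is nonsingular and its determinant is Hurwitz. The *margin* is
$$\rho^*=\inf\{\rho:\ \mathcal M_\rho\text{ has a member that is not stable}\}.$$

**Assumption A:** The data are rational, and $M_0=X_0K$ is stable.

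**Assumption B:** The table $R$ is given in the form $R=\sum_{a=1}^r\alpha^a(\beta^a)^T$, with rational vectors $\alpha^a,\beta^a\ge0$.

We then say that the *tolerance rank* is at most $r$. This holds if the rows fall into $r$ classes with proportional tolerances inside each class. It also holds for $r$ independent blocks of any sizes, each with its own uniform tolerance. The midpoints and the controller are not restricted further.

For fixed $r$, we compute $\rho^*$ within a factor $2.3$ in polynomial time. We know of no earlier polynomial-time bound with a size-independent factor that covers $r\ge2$.

Section 2 develops the tools, and Section 3 proves the criterion. Section 4 illustrates it, Section 5 discusses its limits, and Section 6 concludes.

## 2 Preliminaries

**Definition 2.1** For a real matrix $E$, put $\|E\|=\max\{f^TEx:\|x\|_\infty,\|f\|_\infty\le1\}$. The *joint range* of real matrices $P_1,\dots,P_k$ of equal size is
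$$W=\{(f^TP_1x,\dots,f^TP_kx):\ \|x\|_\infty,\|f\|_\infty\le1\}.$$
A *sign matrix* has entries $\pm1$. We write $\sigma_{\min}$ for the least singular value, $\circ$ for the entrywise product, and
$$\kappa_0=\frac{3\pi}{6\sqrt3-2\pi}=2.2936\ldots$$

**Definition 2.2** A subset of a real space of fixed dimension is *effective* if a Boolean combination of rational polynomial inequalities describing it can be computed from the input in polynomial time.

Time is counted in bit operations, and polynomials are written densely. Implied constants depend only on quantities declared fixed. They never depend on the accuracy parameters $\varepsilon$ and $\eta$.

**Lemma 1** (see [17]) In a fixed number of variables, the following take polynomial time: listing the sign vectors attained by a family of rational polynomials, eliminating quantifiers, and finding an algebraic point in a nonempty semialgebraic set.

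We use two consequences. First, inequalities between sums of absolute values of polynomials define effective sets. Second, consider polynomially many polynomials $Q_i$ on the set where all $|Q_i|$ are at most a given constant. Round their values down to multiples of $1/L$, where the integer $L$ is polynomially bounded. Then all the rounded vectors can be listed in polynomial time, and each occurs on an effective set. To see this, list the sign vectors of the polynomials $LQ_i-z$, with $z$ an integer of size $O(L)$.

**Lemma 2** (a) (Grothendieck; see [18]) There is an absolute constant $K_G$ such that every real matrix $E$ has probability vectors $\mu',\mu''$ with
$$|f^TEx|\le K_G\|E\|\Big(\sum_i\mu'_ix_i^2\Big)^{1/2}\Big(\sum_j\mu''_jf_j^2\Big)^{1/2}\quad\text{for all real }x,f.$$
(b) (Alon and Naor [14]) For an absolute constant $c_0\in(0,1]$, a deterministic polynomial-time algorithm finds, for rational $E$, sign vectors with $f^TEx\ge c_0\|E\|$.

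The next lemma is Gaussian elimination with approximate complete pivoting, carried out for all parameter values at once.

**Lemma 3** Fix $p$, and let $P(\tau)$ be a polynomial matrix with rational coefficients in a fixed number of real variables. One can compute in polynomial time a list $\mathcal L$ of pairs $(F,Y)$ of sign matrices with $p$ columns, with the following property. Whenever $P=P(\tau)$ has rank at least $p$, there are $(F,Y)\in\mathcal L$ and a real matrix $\Lambda$ such that
$$\sigma_{\min}(F^TPY)>0,\qquad \|P-PY\Lambda F^TP\|\le c_1\,\sigma_{\min}(F^TPY).$$
The constant $c_1$, which we take to be an integer, depends only on $p$.

Proof: First let $Q(\tau)$ be any polynomial matrix. Introduce a further variable $\lambda$. List the roundings of $\lambda Q(\tau)$ on the set where its entries have modulus at most one, with a mesh for which the rounding error has norm at most $c_0/4$. Apply Lemma 2(b) to each rounding. If $Q(\tau)\ne0$, choose $\lambda>0$ so that the largest entry has modulus one. Then $\|\lambda Q\|\ge1$, so one of the computed pairs satisfies
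$$f^TQy\ge(c_0/2)\|Q\|.\tag{2}$$

Start with $P_0=P$. For $q=1,\dots,p$, take a pair $(f_q,y_q)$ satisfying (2) for $P_{q-1}$, and put
$$\pi_q=f_q^TP_{q-1}y_q,\qquad P_q=P_{q-1}-P_{q-1}y_qf_q^TP_{q-1}/\pi_q.$$
The rank falls by at most one in each step, so every $\pi_q$ is positive. Clearing denominators shows that $P_q$ is a positive multiple of a polynomial matrix determined by the pairs chosen so far. We may therefore branch over all the pairs computed for that polynomial matrix. The resulting tree has depth $p$ and polynomial size. Its branches give the pairs $F=(f_1\cdots f_p)$, $Y=(y_1\cdots y_p)$ of $\mathcal L$.

On the branch chosen for $\tau$, we have $P_qy_l=0$ and $f_l^TP_q=0$ for $l\le q$. Hence
$$F^TPY=\sum_q(F^TP_{q-1}y_q)(f_q^TP_{q-1}Y)/\pi_q=L_1\,\mathrm{diag}(\pi_q)\,L_2^T,$$
where $L_1,L_2$ are unit lower triangular with entries bounded by $2/c_0$. Their inverses are bounded in terms of $p$, so $\min_q\pi_q=O(\sigma_{\min}(F^TPY))$. For the minimizing $q$, inequality (2) gives the required bound on $\|P_{q-1}\|$. By induction, the columns of $P-P_{q-1}$ lie in the column space of $PY$, and its rows lie in the row space of $F^TP$. Thus it has the form $PY\Lambda F^TP$. ∎

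A bilinear system with a small residual need not have an exact solution nearby. The next lemma gives a condition under which it does. Its proof is a quantitative form of the maximal-rank argument for locally linearly dependent operators; see Brešar and Šemrl [19].

**Lemma 4** Fix $k$ and put $p=2k+1$. Let $N_1,\dots,N_k$ be real matrices, and write $N_c=\sum_l c_lN_l$. Suppose that for every $c\in\mathbb R^k$ there are sign matrices $F,Y$ with $p$ columns such that $\sigma_{\min}(F^TN_cY)\ge\|c\|_\infty$. Then for all real $x,f$ and all $e\in\mathbb R^k$ there are $y,g$ with
$$(f+g)^TN_l(x+y)=f^TN_lx+e_l\quad(1\le l\le k),\qquad \|y\|_\infty,\|g\|_\infty=O(\|e\|_1^{1/2}).$$

Proof: Assume $e\ne0$. Put $\eta=\|e\|_1^{1/2}$, $\lambda=\eta/(4k^2p)$ and
$$\mathcal Y=\{y:f^TN_ly=0\text{ for all }l\},\qquad \mathcal Q=\{y\in\mathcal Y:\|y\|_\infty\le\eta\}.$$
Choose $J\subseteq\{1,\dots,k\}$, $y\in\mathcal Q$ and vectors $h_1,\dots,h_{|J|}$ in the unit cube to maximize
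$$\lambda^{-|J|}|\det Z|,\qquad Z=\big(h_i^TN_l(x+y)\big)_{i\le|J|,\ l\in J}.$$
The empty set gives the value one, so $Z$ is invertible. We claim that $|J|=k$.

Otherwise take $l_0\notin J$. There is a vector $c$ supported on $J\cup\{l_0\}$ with $c_{l_0}=1$ and $h_i^TN_c(x+y)=0$ for all $i$. Let
$$\mathcal H=\{h:h^TN_l(x+y)=0\text{ for all }l\}.$$
Take $h\in\mathcal H$ in the unit cube and $y'\in\mathcal Q$. Border $Z$ by the row belonging to $h$ and the column belonging to $N_{l_0}$, and replace $y$ by $y+t(y'-y)$. The determinant $\chi(t)$ has degree at most $k$, and maximality gives $|\chi|\le\lambda|\det Z|$ on $[0,1]$.

Replacing $N_{l_0}$ by $N_c$ does not change $\chi$. After this replacement, the last row and column vanish at $t=0$. Hence $\chi'(0)=\det Z\cdot h^TN_c(y'-y)$. Markov's inequality for polynomials gives $|h^TN_c(y'-y)|\le2k^2\lambda$. Using both $y'$ and $-y'$, we obtain
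$$|h^TN_cy'|\le\eta/(2p).\tag{3}$$

Now take $F,Y$ from the hypothesis for this $c$. The preimages $Y^{-1}\mathcal Y$ and $F^{-1}\mathcal H$ have dimension at least $k+1$ in $\mathbb R^{2k+1}$. So the invertible matrix $F^TN_cY$ maps some Euclidean unit vector $a$ of the first into the second. Let $a'$ be the normalized image. Then $(Fa')^TN_cYa\ge1$. The vectors $h=Fa'/\sqrt p$ and $y'=\eta Ya/\sqrt p$ contradict (3), which proves the claim.

By maximality, every cofactor of $Z$ has modulus at most $|\det Z|/\lambda$. The solution of $Z^Tb=e$ therefore satisfies $\|b\|_1\le k\|e\|_1/\lambda=O(\eta)$. Put $g=\sum_i b_ih_i$. Then $g^TN_l(x+y)=e_l$ and $f^TN_ly=0$, as required. ∎

The constant $\kappa_0$ comes from the following lemma. It combines the mean-preserving thresholds of Raghavendra and Tan [20] with a cancellation of nonlinear terms in the spirit of Rietz [21] and Krivine [22].

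**Lemma 5** Let $\kappa=(1+\gamma)\kappa_0$ with $\gamma>0$. Let a finite index set be split into $I_+$ and $I_-$. Let $a_i\in[-1,1]$, and let $V$ be positive semidefinite with $V_{ii}=1-a_i^2$. There are a centered Gaussian vector $g$, whose covariance satisfies $|\Sigma_{ij}|\le|V_{ij}|/\gamma$, and $3\sqrt\kappa$-Lipschitz functions $\varphi_i:\mathbb R\to[-\sqrt\kappa,\sqrt\kappa]$ such that $z_i=\varphi_i(g_i)$ satisfy
$$\mathbb Ez_i=a_i\ \text{ for all }i,\qquad \mathrm{Cov}(z_i,z_j)=V_{ij}\ \text{ for }i\in I_+,\ j\in I_-.$$

Proof: Choose $t_i$ so that $\sqrt\kappa\,\mathrm{sgn}(t_i+\xi)$ has mean $a_i$ for a standard Gaussian $\xi$. Let $h_{il}$ be the coefficients of this function in the orthonormal Hermite basis, so that $h_{i1}>0$. Put $u=t_i^2$. The derivative of the bivariate normal distribution function with respect to the correlation is the density. Therefore
$$\sum_{l\ge1}h_{il}^2v^l=\frac{2\kappa}{\pi}\int_0^v\frac{e^{-u/(1+w)}}{\sqrt{1-w^2}}\,dw\qquad(0\le v\le1).$$
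In particular $h_{i1}^2=(2\kappa/\pi)e^{-u}$, and the value at $v=1$ is $\kappa-a_i^2$. With $\vartheta=\sqrt3/2$, it follows that
$$\vartheta h_{i1}^2-\sum_{l\ge2}h_{il}^2\vartheta^l+a_i^2=\kappa\,\Theta(u),$$
where
$$\Theta(u)=1+\frac2\pi\Big[\sqrt3\,e^{-u}-\Big(\int_0^\vartheta+\int_0^1\Big)\frac{e^{-u/(1+w)}}{\sqrt{1-w^2}}\,dw\Big].$$
The function $1/((1+w)\sqrt{1-w^2})$ has the primitive $-\sqrt{(1-w)/(1+w)}$. Its integrals over $[0,\vartheta]$ and $[0,1]$ are thus $\sqrt3-1$ and $1$. Since $e^{-u/(1+w)}\ge e^{-u}$, we get $\Theta'\ge0$. Also $\Theta(0)=1/\kappa_0$. Putting $s_i=(1+\gamma-a_i^2)^{1/2}$, we conclude that
$$s_i^2+\sum_{l\ge2}h_{il}^2\vartheta^l\le\vartheta h_{i1}^2.\tag{4}$$

Let $c_{ij}=|V_{ij}|/(s_is_j)\le1$, and let $\sigma_i=\pm1$ on $I_\pm$. On the compact convex set $\{\Sigma\succeq0:|\Sigma_{ij}|\le\vartheta c_{ij}\}$, define a continuous map by
$$\Sigma'_{ij}=\frac{V_{ij}+\sigma_i\sigma_j\sum_{l\ge2}h_{il}h_{jl}(\Sigma_{ij})^l}{h_{i1}h_{j1}}.$$
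The Schur product theorem gives $\Sigma'\succeq0$. The Cauchy–Schwarz inequality and (4) give
$$|\Sigma'_{ij}|\le c_{ij}\,\frac{s_is_j+\sum_{l\ge2}|h_{il}h_{jl}|\vartheta^l}{h_{i1}h_{j1}}\le\vartheta c_{ij}.$$
Brouwer's theorem provides a fixed point $\Sigma$. It satisfies $|\Sigma_{ij}|\le|V_{ij}|/\gamma$.

Let $g$ have covariance $\Sigma$. Put $\varphi_i(t)=\sqrt\kappa\,\mathbb E\,\mathrm{sgn}(t_i+t+\xi_i)$, where the $\xi_i$ are independent centered Gaussians of variance $1-\Sigma_{ii}\ge1-\vartheta$. Then $\mathbb Ez_i=a_i$ and $|\varphi_i'|\le2\sqrt\kappa/\sqrt{2\pi(1-\vartheta)}<3\sqrt\kappa$. For $i\ne j$, the covariance of $z_i$ and $z_j$ is $\sum_{l\ge1}h_{il}h_{jl}(\Sigma_{ij})^l$. This equals $V_{ij}$ when $\sigma_i\sigma_j=-1$. ∎

**Definition 2.3** A *system* $\mathcal F(z)$, with $z=(x,f)$, is a vector of bilinear forms $f^TEx$ and of linear forms in $x$ or in $f$. Its norm $\|\mathcal F\|$ is the largest of the norms $\|E\|$ and the $\ell_1$ norms of the linear forms.

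**Lemma 6** Fix a bound on the number of forms, an integer $\Gamma\ge1$, and $\kappa>\kappa_0$. For every $\varepsilon>0$ there are $\eta\in(0,\varepsilon]$ and a deterministic polynomial-time test for rational pairs $(\mathcal F,b)$ such that:

(a) it accepts if $\|\mathcal F\|\le\Gamma$ and $\|\mathcal F(z)-b\|_\infty\le\eta$ for some $z$ with $\|z\|_\infty\le1$;

(b) if it accepts, then $\|\mathcal F\|\le\Gamma/c_0$ and $\|\mathcal F(z)-b\|_\infty\le\varepsilon$ for some $z$ with $\|z\|_\infty\le\sqrt\kappa$.

Proof: Reject if a linear form has norm above $\Gamma$, or if Lemma 2(b) finds a value above $\Gamma$ for a bilinear form. Otherwise $\|\mathcal F\|\le\Gamma/c_0$. Replace each variable by the average of $\lceil1/\eta\rceil$ new variables. This changes neither the norms nor the images of cubes. Put $Q=\|\mathcal F-b\|_2^2$. In case (a), some sign vector now has $Q\le c_2\eta^2$, with $c_2=O(1)$.

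Let $T=\lceil\eta^{-2}\rceil$. Consider the linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $2T+4$, modulo $z_i^2=1$, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}U^2\ge0$ whenever $\deg U\le T+2$. Minimizing $\tilde{\mathbb E}Q$ is a semidefinite program of polynomial size. Its moments lie in $[-1,1]$, and the identity moment matrix is feasible. So the ellipsoid method finds its value within $\eta^2$. Accept if the computed value is at most $(c_2+1)\eta^2$. This proves (a).

Suppose the test accepts. Average the probability vectors of Lemma 2(a) and the normalized absolute coefficients of the nonzero linear forms. This gives a probability vector $\mu$ for which $\mathcal F$ is $O(1)$-Lipschitz on $\{\|z\|_\infty\le\sqrt\kappa\}$ in the seminorm $\|z\|_\mu=(\sum_i\mu_iz_i^2)^{1/2}$.

We use the conditioning argument of Barak, Raghavendra and Steurer [23]. Repeat the following step $T$ times: draw $j$ from $\mu$, draw a sign $\sigma$ with probability $\tilde{\mathbb E}(1+\sigma z_j)/2$, and pass to the functional
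$$U\mapsto\tilde{\mathbb E}[(1+\sigma z_j)U]\,/\,\tilde{\mathbb E}(1+\sigma z_j).$$
All the resulting functionals are nonnegative on squares of quadratics, and the expected value of $\tilde{\mathbb E}Q$ does not change.

Let $V$ be the current covariance matrix. If $V_{jj}>0$, conditioning on $z_j$ lowers $V_{ii}$ in expectation by $V_{ij}^2/V_{jj}\ge V_{ij}^2$. If $V_{jj}=0$, then $V_{ij}=0$. Since $0\le\sum_i\mu_iV_{ii}\le1$, at some stage $\zeta=\sum_{i,j}\mu_i\mu_jV_{ij}^2$ has expectation at most $1/T$. Hence one of the functionals satisfies $\tilde{\mathbb E}Q+\zeta=O(\eta^2)$.

Apply Lemma 5 to its means and covariance, with $I_+$ indexing $x$ and $I_-$ indexing $f$. Then $\mathbb E\mathcal F(z)=\tilde{\mathbb E}\mathcal F=b+O(\eta)$. Write $g=\Sigma^{1/2}\xi$ with $\xi$ standard Gaussian. Bounding the spectral norm by the Frobenius norm, we have for every vector $\xi$
$$\|\Sigma^{1/2}\xi\|_\mu^2\le\Big(\sum_{i,j}\mu_i\mu_j\Sigma_{ij}^2\Big)^{1/2}\|\xi\|_2^2=O(\eta)\|\xi\|_2^2.$$
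Thus $\mathcal F(z)$ is an $O(\sqrt\eta)$-Lipschitz function of $\xi$. By the Gaussian Poincaré inequality, its components have variance $O(\eta)$. Some outcome therefore has $\mathcal F(z)=b+O(\sqrt\eta)$, and a small rational $\eta$ gives (b). ∎

## 3 Robust Stability Criterion

We begin with the known case of a real matrix and equal widths.

**Proposition 1** (Poljak and Rohn [7]) For a real matrix $G\ne0$, the least value of $\max|\Delta_{ij}|$ over real $\Delta$ with $\det(I-\Delta G)=0$ is $1/\|G\|$.

Indeed, $u=\Delta Gu$ implies $\|u\|_\infty\le\max|\Delta_{ij}|\,\|G\|\,\|u\|_\infty$, and $\Delta=xf^T/\|G\|$ attains the bound when $f^TGx=\|G\|$ for sign vectors $x,f$.

For complex $G$ and general $r$, a joint range takes the place of this norm. Given $\varepsilon>0$, choose $q$ so that every compact convex set $Z=-Z\subset\mathbb C$ contains a sum of segments
$$Z'=\sum_{h=1}^q[-w_h,w_h]\quad\text{with}\quad Z\subseteq(1+\varepsilon)Z'.\tag{5}$$
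Such a $q$ depends only on $\varepsilon$. If $Z$ has empty interior, take $Z'=Z$. Otherwise take the symmetric convex hull of an $\varepsilon/(1+\varepsilon)$-net of $Z$ in the norm with unit ball $Z$. A symmetric polygon with $2q$ vertices is a sum of $q$ segments.

Let $x=(x^{bh})$ and $f=(f^{a\sigma})$ be tuples of real vectors, indexed by $a,b\le r$, $h\le q$ and $\sigma\in\{\pm1\}^q$. Define matrices with rows $(a,\sigma)$ and columns $(b,h)$ by
$$H(x,f)_{a\sigma,bh}=(\beta^a\circ f^{a\sigma})^TG(\alpha^b\circ x^{bh}),\qquad S_{a\sigma,bh}=\begin{cases}\sigma_h,&a=b,\\0,&a\ne b.\end{cases}$$
The real and imaginary parts of the entries of $H$ are $2r^2q2^q$ real bilinear forms. Let $W_G$ be their joint range, viewed as a set of complex matrices. Let $\mathcal S=\{H:\ker(S-H)\ne0\}$. This algebraic set does not depend on $G$.

**Proposition 2** Let $G$ be complex, and let $R$ satisfy Assumption B.

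(a) If $\lambda>0$ and $\lambda W_G$ meets $\mathcal S$, then $I-\Delta G$ is singular for some real $\Delta$ with $|\Delta|\le\lambda R$.

(b) If $I-\Delta G$ is singular for some real $\Delta$ with $|\Delta|\le\rho R$, then $(1+\varepsilon)\rho W_G$ meets $\mathcal S$.

Proof: For a complex vector $v$, put $Z_a(v)=\{(\beta^a\circ f)^Tv:f\text{ real},\ \|f\|_\infty\le1\}$. As $\Delta$ ranges over $|\Delta|\le\lambda R$, the entries $(\Delta v)_i$ range independently over the sets $\lambda\sum_a\alpha^a_iZ_a(v)$. Consider the equations
$$u=\lambda\sum_{b,h}w_{bh}\,\alpha^b\circ x^{bh},\qquad(\beta^a\circ f^{a\sigma})^TGu=\sum_h\sigma_hw_{ah}\quad\text{for all }a,\sigma.\tag{6}$$
Eliminating $u$ gives $\lambda H(x,f)w=Sw$.

(a) We have a solution of (6) with $w\ne0$ and with $x,f$ in the unit cubes. Since $S$ is injective, $u\ne0$. The convex set $Z_a(Gu)$ contains all the points $\sum_h\sigma_hw_{ah}$, so it contains $\sum_hx_i^{ah}w_{ah}$ for each $i$. Hence $u=\Delta Gu$ for some $|\Delta|\le\lambda R$.

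(b) Let $u=\Delta Gu\ne0$ and $\lambda=(1+\varepsilon)\rho$. Choose $w_{a1},\dots,w_{aq}$ by applying (5) to $Z_a(Gu)$. The inclusion $Z\subseteq(1+\varepsilon)Z'$ gives an $x$ in the unit cube satisfying the first equation of (6). The inclusion $Z'\subseteq Z$ gives an $f$ in the unit cube satisfying the second. Finally, $w\ne0$ because $u\ne0$. ∎

It remains to approximate joint ranges, uniformly in the frequency.

**Theorem 1** Fix $k$, the number of real variables $\tau$, and $\kappa>\kappa_0$. Let $P_1(\tau),\dots,P_k(\tau)$ be polynomial matrices with rational coefficients, of any common size and any degree, with joint range $W(\tau)$. There is an effective set of pairs $(\tau,b)$ whose fibers satisfy
$$W(\tau)\subseteq\widehat W(\tau)\subseteq\kappa W(\tau)\qquad\text{for every }\tau.$$

Proof: Put $p=2k+1$. For $\delta>0$, replace $P_l$ by $P_l\oplus\delta J_l$, where $J_l$ is the coordinate projection onto the $l$-th summand of $(\mathbb R^p)^k$. The joint range becomes $W_\delta=W+[-p\delta,p\delta]^k$. It suffices to construct sets with $W_\delta\subseteq\widehat W_\delta\subseteq\kappa W_\delta$ that are effective jointly in $(\tau,\delta,b)$. Their intersection over $\delta>0$ is then effective by Lemma 1, and it has the required property because $W$ is compact.

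Now $P_t=\sum_lt_lP_l$ has rank at least $p$ for $t\ne0$. Apply Lemma 3 in the variables $(\tau,\delta,t)$, and put
$$w(t)=\max_{(F,Y)\in\mathcal L}\sigma_{\min}(F^TP_tY).$$
For fixed $\tau$ and $\delta$, this function is continuous, absolutely homogeneous, and positive for $t\ne0$.

Fix $\kappa'\in(\kappa_0,\kappa)$ and $\Gamma=c_1+2$. We use the test of Lemma 6 with these constants and a small $\varepsilon\le1$, chosen below. Take a polynomially bounded integer $L$ such that rounding down to multiples of $1/L$ changes the systems below by at most $\eta/2$ in norm, and their targets by at most $\eta/2$ in each entry.

(Construction) Consider the following data: pairs $(F_l,Y_l)\in\mathcal L$ for $l\le k$, a real $k\times k$ matrix $T=(t^1\cdots t^k)$, real matrices $U_1,U_2$ with $kp$ columns and at most $kp$ rows, and real matrices $\Lambda_l$ and vectors $e,\phi,\psi$ of matching sizes. Put
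$$N_l=P_{t^l},\qquad\Phi=U_1\begin{pmatrix}F_1^TN_1\\\vdots\\F_k^TN_k\end{pmatrix},\qquad\Psi=U_2\begin{pmatrix}Y_1^TN_1^T\\\vdots\\Y_k^TN_k^T\end{pmatrix},$$
$$E_l=N_l-\Psi^T\Lambda_l\Phi,\qquad\mathcal F(x,f)=\big((f^TE_lx)_{l\le k},\ \Phi x,\ \Psi f\big).$$
Let $\widehat W_\delta(\tau)$ consist of those $b$ for which some such data satisfy:

(i) $w(Tc)\ge\|c\|_\infty$ for all $c$;

(ii) $\|\Phi^Tc\|_1\ge\|c\|_\infty$ and $\|\Psi^Tc'\|_1\ge\|c'\|_\infty$ for all $c,c'$;

(iii) $(t^l)^Tb=e_l+\psi^T\Lambda_l\phi$ for all $l$;

(iv) the coefficients of $\mathcal F$ and the entries of the target $(e,\phi,\psi)$ have modulus at most $\Gamma$, and the test accepts their rounding.

There are polynomially many discrete choices and boundedly many real variables. All the coefficients are polynomials in these variables. A lower bound on $\sigma_{\min}$ of a $p\times p$ matrix is a semialgebraic condition of fixed size. For (iv), we list the roundings and run the test on each. By Lemma 1 and its consequences, the set is effective.

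(First inclusion) Let $b\in W_\delta$ be attained at $(x,f)$. Choose the columns of $T$ in the compact set $\{w\le1\}$ so as to maximize $|\det T|$. This maximum is positive. If $w(Tc)=1$, replacing the $l$-th column by $Tc$ shows that $|c_l|\le1$. This proves (i).

Lemma 3 gives $(F_l,Y_l)$ and $\Lambda'_l$ with
$$\|N_l-N_lY_l\Lambda'_lF_l^TN_l\|\le c_1w(t^l)\le c_1.$$
Apply the same determinant argument to the row spaces of the two stacked matrices, with the $\ell_1$ norm. It gives bases of unit vectors (Auerbach bases), which we take as the rows of $\Phi$ and $\Psi$. Then (ii) holds, and $N_lY_l\Lambda'_lF_l^TN_l=\Psi^T\Lambda_l\Phi$ for suitable $\Lambda_l$. Thus $\|\mathcal F\|\le\Gamma-1$. Setting $(e,\phi,\psi)=\mathcal F(x,f)$ gives (iii), and Lemma 6(a) gives (iv).

(Second inclusion) Let $b\in\widehat W_\delta$. By (iv) and Lemma 6(b), we have $\|\mathcal F\|=O(1)$, and there are $x,f$ of sup norm at most $\sqrt{\kappa'}$ with
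$$\mathcal F(x,f)=(e,\phi,\psi)+O(\varepsilon).$$
By (ii), the functional $\Phi^Tc\mapsto c^Tu$ has norm at most $\|u\|_1$ on a subspace of $\ell_1$. The Hahn–Banach theorem therefore gives a solution of $\Phi y=u$ with $\|y\|_\infty\le\|u\|_1$, for every $u$. The same holds for $\Psi$. After changing $x$ and $f$ by $O(\varepsilon)$, we may assume that $\Phi x=\phi$ and $\Psi f=\psi$ exactly. Whatever the size of $\Lambda_l$, condition (iii) now yields
$$f^TN_lx=(t^l)^Tb+O(\varepsilon).$$
Condition (i) supplies the hypothesis of Lemma 4. A further change of size $O(\sqrt\varepsilon)$ makes these $k$ equations exact. Condition (i) also shows that $T$ is invertible, so $f^TP_lx=b_l$ for all $l$. The sup norms of $x$ and $f$ are at most $\sqrt{\kappa'}+O(\sqrt\varepsilon)$. This is at most $\sqrt\kappa$ for a suitable constant $\varepsilon$. Hence $b\in\kappa W_\delta$. ∎

Proposition 2 and Theorem 1 give the main result.

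**Theorem 2** Fix $r$ and $\kappa>\kappa_0$, for example $\kappa=2.3$. Under Assumptions A and B, a deterministic polynomial-time algorithm decides whether $\rho^*=\infty$. If $\rho^*$ is finite, it computes a rational $\hat\rho$ with
$$\hat\rho\le\rho^*\le\kappa\hat\rho.$$

Proof: Let $K'$ be obtained from $K$ by setting to zero the rows that correspond to zero columns of $R$. Then $\deg K'\le\nu$, so $G=-K'M_0^{-1}$ is proper and stable. Each member equals $(I-\Delta G)M_0$. Its coefficient of $s^\nu$ is singular exactly when $I-\Delta G(\infty)$ is singular. By continuity of the roots on the connected set $\mathcal M_\rho$, this family has a member that is not stable if and only if
$$\det(I-\Delta G(\mathrm i\omega))=0\quad\text{for some }|\Delta|\le\rho R\text{ and }\omega\in\mathbb R\cup\{\infty\}.$$

Choose rational $\kappa'>\kappa_0$ and $\varepsilon>0$ with $(1+\varepsilon)^2\kappa'\le\kappa$. We have $G(\mathrm i\omega)=Q(\omega)/|\det M_0(\mathrm i\omega)|^2$, where the polynomial matrix $Q$ is computable in polynomial time. Apply Theorem 1 to the forms defining $W_{Q(\omega)}$, and divide by the positive denominator. Treat $G(\infty)$ separately in the same way. This gives an effective family with
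$$W_{G(\mathrm i\omega)}\subseteq\widehat W(\omega)\subseteq\kappa'W_{G(\mathrm i\omega)}.$$
By Lemma 1, the set
$$\{\lambda>0:\ \lambda\widehat W(\omega)\text{ meets }\mathcal S\text{ for some }\omega\in\mathbb R\cup\{\infty\}\}$$
is effective. Let $\hat\lambda$ be its infimum. Proposition 2 gives
$$\hat\lambda/(1+\varepsilon)\le\rho^*\le\kappa'\hat\lambda.\tag{7}$$
So the set is empty exactly when $\rho^*=\infty$. Otherwise $\hat\lambda$ is positive, since $\rho^*>0$, and it is a root of one of the polynomials describing the set. Root isolation gives a rational $\hat\rho$ between $\hat\lambda/(1+\varepsilon)^2$ and $\hat\lambda/(1+\varepsilon)$. ∎

The uniformity in Theorem 1 also permits controller tuning.

**Corollary 1** Fix $r$, $\kappa>\kappa_0$ and the number of parameters $\theta=(\theta',\theta'')$. Let $X_0,A,C$ be polynomial in $\theta$ with rational coefficients, and let $R$ satisfy Assumption B. Let $\nu$ be the largest degree over all $\theta$, and put $\rho^*(\theta)=0$ where $M_0$ is not stable. Given effective sets $\mathcal T',\mathcal T''$ and a rational $\rho>0$, one can in polynomial time either

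- find an algebraic $\theta'\in\mathcal T'$ with $\rho^*(\theta',\theta'')\ge\rho$ for all $\theta''\in\mathcal T''$, or
- conclude that no $\theta'\in\mathcal T'$ achieves this with $\kappa\rho$ in place of $\rho$.

Proof: The set of $\theta$ with $M_0$ stable is effective by Lemma 1. On this set, repeat the preceding proof with $\tau=(\omega,\theta)$. At infinity, use the squared determinant of the leading coefficient as the denominator. Put $\hat\rho(\theta)=\hat\lambda(\theta)/(1+\varepsilon)$ on this set, and $\hat\rho(\theta)=0$ elsewhere. The set of $\theta'\in\mathcal T'$ with $\hat\rho(\theta',\theta'')\ge\rho$ for all $\theta''\in\mathcal T''$ is effective. Find a point in it or report that it is empty, and apply (7). ∎

**Remark 1** The criterion of [6] is exact but requires exponentially many tests. At fixed tolerance rank, Theorem 2 with $\kappa<2.3$ proves in polynomial time either that the family is stable or that stability fails when the intervals are made $2.3$ times wider.

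**Remark 2** Grothendieck's inequality describes the convex hull of a joint range, which is not enough here. The four forms $f_ix_j$, $i,j\le2$, have a joint range consisting of matrices of rank at most one. No multiple of it contains its convex hull. On Euclidean balls, a fixed number of bilinear equations can be decided exactly by the method of Grigoriev and Pasechnik [24]. That method does not apply to a cube, which needs a separate constraint for every coordinate.

## 4 Illustrative Example

The manipulator of [5, 6] has the characteristic matrix $J(\theta_d)s^3+K_ds^2+K_ps+K_r$, with interval gains and an inertia matrix $J$ that is affine in $\cos\theta_d$. The gain tolerances have rank at most two. For an arm with any number of joints, they still have rank at most two if there are two types of actuator and the tolerances in a row depend only on the type. Corollary 1 keeps a fixed number of quantities such as $\cos\theta_d$ as exact parameters $\theta''$. Their repeated occurrences need not be replaced by independent intervals. A fixed number of tuning gains can serve as $\theta'$.

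The usual scaling LMI has no guarantee like that of Theorem 2. It is known to be inexact for two real parameters [25], and the following family shows that its loss is unbounded. For $0<\epsilon\le1$, let
$$M(s)=\begin{pmatrix}s^2+\epsilon s+2&\delta_1\\ \delta_2&s^2+\epsilon s+6\end{pmatrix},\qquad|\delta_1|,|\delta_2|\le\rho.$$
The tolerance rank is two. The determinant is the product of the two polynomials $s^2+\epsilon s+4\pm\sqrt{4+\delta_1\delta_2}$. Hence $\rho^*\ge2$ for every $\epsilon$.

Let $m_1,m_2$ be the diagonal entries at $s=\mathrm i\omega$, and let $N=\begin{pmatrix}0&1/m_2\\1/m_1&0\end{pmatrix}$. The test of Fan, Tits and Doyle [16] asks, at every frequency, for real diagonal matrices $S_1\succ0$ and $S_2$ with
$$\rho^2N^*S_1N-S_1+\mathrm i(S_2N-N^*S_2)\prec0.$$
This inequality also makes $I-\mathrm{diag}(\delta_1,\delta_2)(N\otimes I_2)$ nonsingular for all real symmetric $2\times2$ matrices $\delta_1,\delta_2$ of spectral norm at most $\rho$. Indeed, the quadratic form of its left side, tensored with $I_2$, would be nonnegative at a null vector.

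At $\omega=\sqrt2$ we have $|m_1m_2|\le6\epsilon$. Take $\delta_1,\delta_2$ to be $|m_1m_2|^{1/2}$ times two reflections whose product is the rotation through $\arg(m_1m_2)$. Then $m_1m_2$ is an eigenvalue of $\delta_1\delta_2$, and the matrix above is singular. So the LMI certifies a margin of at most $\sqrt{6\epsilon}$, while Theorem 2 certifies at least $2/2.3$ for every rational $\epsilon$.

## 5 Discussions

Neither the constant loss nor the restriction on $r$ can be removed from Theorem 2. Part (a) below follows from known results. Part (b) is a version of Fu's theorem [10] for the model (1).

**Proposition 3** (a) For $r=1$, approximating $\rho^*$ within any constant factor below $\pi/2$ is NP-hard. Under the Unique Games Conjecture, the same holds below the Grothendieck constant $K_G$.

(b) If $r$ is unrestricted, approximating $\rho^*$ within any constant factor is NP-hard.

Proof: (a) Take $M=(s+1)(I-\Delta G)$ with $G$ constant and $|\Delta_{ij}|\le\rho$. Proposition 1 gives $\rho^*=1/\|G\|$. The two hardness statements for $\|G\|$ are due to Briët, Regev and Saket [26] and to Raghavendra and Steurer [27].

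(b) Given integers $a_1,\dots,a_N$, consider the following equations in $z=(z_0,y,w)\in\mathbb C^{2N+1}$, with real parameters $\delta_j,\delta'_j$:
$$\delta_jz_0=y_j,\qquad\delta'_jw_j=y_j+\mathrm iz_0,\qquad0=w_j-z_0-\mathrm iy_j,\qquad0=\sum_ja_jy_j.$$
A nonzero solution has $z_0\ne0$, say $z_0=1$. Then $y_j=\delta_j=\delta'_j=\pm1$. So a nonzero solution exists for some parameters exactly when the NP-complete partition problem $\sum_j\pm a_j=0$ is solvable.

Write the equations as $\mathrm{diag}(\delta)U_0z=V_0z$, where $U_0$ is real and has zero rows for the last two types of equation. Put $U=\binom{U_0}{U_0}$ and $V_1+\mathrm iV_2=\binom{V_0}{-V_0}$, with $V_1,V_2$ real. Then $V_1^TU=V_2^TU=0$. Let $\Pi$ be the matrix of the quadratic form $\|u-Uz\|_2^2$ in $(z,u)$. With one parameter for each row of $U$, each of midpoint zero and half-width one, set
$$M(s)=(s^2+\Omega^2)I+s\Pi+\begin{pmatrix}0&-V_1^T+(s/\Omega)V_2^T\\-V_1-(s/\Omega)V_2&\mathrm{diag}(\delta)\end{pmatrix}.$$
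This has the form (1) with $A=I$ and $D=C=0$. Given $L>1$, choose the integer $\Omega$ so large that the constant coefficient is positive definite for $\|\delta\|_\infty\le L$.

For such $\delta$, a unit null vector $v=(z,u)$ of $M(s)$ gives $s^2+s(v^*\Pi v+\mathrm ig)+c=0$, with $g$ real and $c>0$. Dividing by $s$ and taking real parts, we get
$$(1+c/|s|^2)\,\mathrm{Re}\,s=-v^*\Pi v.$$
So $\mathrm{Re}\,s\ge0$ forces $s=\mathrm i\omega$ and $u=Uz$, with $z\ne0$. The first block row gives $\omega=\pm\Omega$, and by conjugation we may take $\omega=\Omega$. The second block row then contains the original equations. Conversely, a solution with parameters $\delta$ gives the root $\mathrm i\Omega$ at the parameters $(\delta,-\delta)$.

Zero parameters admit no nonzero solution, so $M_0$ is stable. We have $\rho^*\le1$ if a partition exists, and $\rho^*\ge L$ otherwise. Since $L$ is arbitrary, (b) follows. ∎

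Unless P = NP, the best polynomial-time factor for each fixed $r$ therefore lies between $\pi/2$ and $\kappa_0$. We have not determined it. The algorithm returns a bound and does not construct a destabilizing member. Its exponent is far too large for numerical use, so the result concerns complexity rather than practice.

## 6 Conclusions

For nominally stable multivariable interval systems whose tolerances are given with fixed nonnegative rank, the stability margin can be computed within a factor $2.3$ in polynomial time. The same factor holds when a fixed number of controller gains are tuned against a fixed number of physical parameters. The optimal factor, and a practical algorithm with a comparable guarantee, remain open.

## References

[1] V. L. Kharitonov, Asymptotic stability of an equilibrium position of a family of systems of linear differential equations, *Differentsial'nye Uravneniya* 14 (1978).

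[2] A. C. Bartlett, C. V. Hollot and L. Huang, Root locations of an entire polytope of polynomials: it suffices to check the edges, *Math. Control Signals Systems* 1 (1988).

[3] H. Chapellat and S. P. Bhattacharyya, A generalization of Kharitonov's theorem: robust stability of interval plants, *IEEE Trans. Automat. Control* 34 (1989).

[4] H. Kokame and T. Mori, A Kharitonov-like theorem for interval polynomial matrices, *Systems Control Lett.* 16 (1991).

[5] F. Kamal and M. Dahleh, Robust stability of multivariable interval control systems, *Int. J. Control* 64 (1996).

[6] Z. Wang, L. Wang, W. Yu and G. Liu, On robust stability of multivariable interval control systems, arXiv:math/0502340.

[7] S. Poljak and J. Rohn, Checking robust nonsingularity is NP-hard, *Math. Control Signals Systems* 6 (1993).

[8] A. Nemirovskii, Several NP-hard problems arising in robust stability analysis, *Math. Control Signals Systems* 6 (1993).

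[9] G. E. Coxson and C. L. DeMarco, The computational complexity of approximating the minimal perturbation scaling to achieve instability in an interval matrix, *Math. Control Signals Systems* 7 (1994).

[10] M. Fu, The real structured singular value is hardly approximable, *IEEE Trans. Automat. Control* 42 (1997).

[11] L. Qiu, B. Bernhardsson, A. Rantzer, E. J. Davison, P. M. Young and J. C. Doyle, A formula for computation of the real stability radius, *Automatica* 31 (1995).

[12] Y. Genin, R. Ştefan and P. Van Dooren, Real and complex stability radii of polynomial matrices, *Linear Algebra Appl.* 351–352 (2002).

[13] A. Ben-Tal and A. Nemirovski, On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty, *SIAM J. Optim.* 12 (2002).

[14] N. Alon and A. Naor, Approximating the cut-norm via Grothendieck's inequality, *SIAM J. Comput.* 35 (2006).

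[15] D. Hartman and M. Hladík, Regularity radius: properties, approximation and a not a priori exponential algorithm, arXiv:1806.09988.

[16] M. K. H. Fan, A. L. Tits and J. C. Doyle, Robustness in the presence of mixed parametric uncertainty and unmodeled dynamics, *IEEE Trans. Automat. Control* 36 (1991).

[17] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[18] G. Pisier, Grothendieck's theorem, past and present, *Bull. Amer. Math. Soc.* 49 (2012).

[19] M. Brešar and P. Šemrl, On locally linearly dependent operators and derivations, *Trans. Amer. Math. Soc.* 351 (1999).

[20] P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, *Proc. SODA*, 2012.

[21] R. E. Rietz, A proof of the Grothendieck inequality, *Israel J. Math.* 19 (1974).

[22] J.-L. Krivine, Constantes de Grothendieck et fonctions de type positif sur les sphères, *Adv. Math.* 31 (1979).

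[23] B. Barak, P. Raghavendra and D. Steurer, Rounding semidefinite programming hierarchies via global correlation, *Proc. FOCS*, 2011.

[24] D. Grigoriev and D. V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, *Comput. Complexity* 14 (2005).

[25] G. Meinsma, Y. Shrivastava and M. Fu, A dual formulation of mixed $\mu$ and on the losslessness of $(D,G)$ scaling, *IEEE Trans. Automat. Control* 42 (1997).

[26] J. Briët, O. Regev and R. Saket, Tight hardness of the non-commutative Grothendieck problem, arXiv:1412.4413.

[27] P. Raghavendra and D. Steurer, Towards computing the Grothendieck constant, *Proc. SODA*, 2009.
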